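\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,xcolor,mathtools,amssymb,amsthm,empheq}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand{\mybluebox}[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\RP}{\mathbb{R}_+}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

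\title{\textsf{Counting the steps in the G\"unt\"urk-Thao theorem:\\
integer exponents for subspaces,\\ real exponents for polyhedral cones}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauschke and Tung, building on work of G\"unt\"urk and Thao, showed that the steps of relaxed projections onto finitely many polyhedral cones, taken in any order, are $\gamma$-summable for every $\gamma>0$. We ask how many of these steps can be longer than $\varepsilon$, and we say that the collection has exponent $\kappa$ if the answer is comparable to $\ln^\kappa(1/\varepsilon)$.

We prove that finitely many subspaces of finite codimension always have an exponent, that it is an integer, and that it can be computed. Polyhedral cones behave differently. For unrelaxed projections, their exponents fill exactly the set $\{0\}\cup\left[1,+\infty\right[$. Moreover, four cones may have no exponent, and no algorithm can tell whether four rational cones have exponent $1$ or $3/2$.
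\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 65K05, 65F10; Secondary 03D35, 15A30, 90C25.}

\noindent{\bfseries Keywords:}
Kaczmarz method, linear subspace, matrix semigroup, polyhedral cone, random products, relaxed projections, undecidability.

\section{Introduction}

We work in a real Hilbert space $X$, and we suppose that
\begin{empheq}[box=\mybluebox]{equation}
\text{$\cC=(C_1,\dots,C_m)$ are nonempty polyhedral cones, not all equal to $X$.}
\end{empheq}
Thus each $C_i$ is the solution set of finitely many homogeneous linear inequalities. Closed subspaces of finite codimension are a special case. We also fix
\begin{empheq}[box=\mybluebox]{equation}
\lambda\in\left]0,1\right],\quad\text{and we set $\iota:=1$ if $\lambda=1$, and $\iota:=0$ otherwise.}
\end{empheq}
A \emph{trajectory} is a finite or infinite sequence satisfying
\begin{equation}
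x^{(n+1)}=(1-\lambda_n)x^{(n)}+\lambda_nP_{C_{i_n}}x^{(n)},
\end{equation}
where the indices $i_n\in\{1,\dots,m\}$ and the parameters $\lambda_n\in[\lambda,2-\lambda]$ are arbitrary. The choice $\lambda=1$ gives products of unrelaxed projections.

Our starting point is \cite[Theorem~3.2]{BT}, which carries a theorem of G\"unt\"urk and Thao \cite[Theorem~1.1]{GT} over from subspaces to cones:

\begin{fact}[Bauschke and Tung]\label{f:BT}
Every trajectory satisfies $\sum_n\norm{x^{(n+1)}-x^{(n)}}^\gamma<+\infty$ for every $\gamma>0$.
\end{fact}

The limiting case $\gamma=0$ would count the nonzero steps, and so Bauschke and Tung read Fact~\ref{f:BT} as saying that convergence is nearly finite. To measure how nearly, set
\begin{equation}
N(t):=\sup\ \#\big\{n\ \big|\ \norm{x^{(n+1)}-x^{(n)}}\geq e^{-t}\big\},
\end{equation}
where the supremum runs over all trajectories with $\norm{x^{(0)}}\leq1$. We say that $\cC$ has \emph{exponent} $\kappa$ if
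\begin{equation}
N(t)\asymp t^\kappa\quad\text{as $t\to+\infty$,}
\end{equation}
where $\asymp$ means that the quotient stays between two positive constants.

The exponent also governs the best constant in Fact~\ref{f:BT}, that is, the supremum $M(\gamma)$ of the sum over the same trajectories. Since no step is longer than $2$, we have
\begin{equation}
e^{-1}N(1/\gamma)\leq M(\gamma)\leq 2^\gamma\gamma\int_0^\infty e^{-\gamma t}N(t)\,dt.
\end{equation}
Hence exponent $\kappa$ implies $M(\gamma)\asymp\gamma^{-\kappa}$ as $\gamma\to0^+$.

The closest earlier result is in \cite[Section~5]{GT}. For $m$ subspaces that are innately regular, as subspaces of finite codimension are, the $n$th longest step is at most $c\exp(-\rho n^{1/m})\norm{x^{(0)}}$ for some $c,\rho>0$. In our notation, $N(t)=O(t^m)$. The proof of Fact~\ref{f:BT} regards a trajectory for cones as a trajectory for the spans of their faces, and so it yields the same bound with $m$ replaced by the number of faces. The later papers \cite{BT2,RC} concern the boundedness of trajectories. We know of no earlier determination of the true growth of $N$, even for hyperplanes.

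\emph{We aim to find the exponent of a given collection of subspaces, and to decide whether polyhedral cones, whose trajectories are all trajectories of subspaces, can have any other exponents.}

The answers are as follows.
\begin{itemize}[itemsep=0pt]
\item If the normal vectors of the cones span a space of dimension $d$, then $N(t)=O(t^{\min\{m,d\}-\iota})$, whatever the number of faces (Theorem~\ref{t:upper}). This bound is attained for all $m$ and $d$.
\item Every collection of subspaces of finite codimension has an \emph{integer} exponent, which is given by a finite recursion (Theorem~\ref{t:subspaces}). For hyperplanes, i.e., for the Kaczmarz method, it is read off from a graph (Example~\ref{ex:hyper}).
\item For $\lambda=1$, a number is the exponent of a collection of polyhedral cones if and only if it lies in $\{0\}\cup\left[1,+\infty\right[$. This is our main result (Theorem~\ref{t:main}).
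\item For $\lambda=1$, four polyhedral cones need not have an exponent (Example~\ref{ex:none}), and the exponent of four rational cones cannot be computed (Theorem~\ref{t:undecidable}).
\end{itemize}

The main difficulty in constructing such cones is that the order of the projections is not ours to choose. Our cones carry out a computation when they are visited cyclically, and a single move against the cycle permanently disables the output of that computation.

Section~\ref{s:general} contains the general bounds, and Section~\ref{s:subspaces} treats subspaces. In Section~\ref{s:machines}, we encode machines by piecewise linear recurrences, which we turn into cones in Section~\ref{s:cones}. The limiting examples are in Section~\ref{s:limits}.

For notation from convex analysis, see \cite{BC}. We write $z_+$ for the coordinatewise positive part of $z$, and $\one$ for the vector of ones. We always take $t\geq1$, and we call a step \emph{long} if its length is at least $e^{-t}$. Implied constants never depend on $t$ or on the trajectory.

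\section{General bounds for polyhedral cones}\label{s:general}

The following two reductions are from \cite[Sections~2 and~3]{BT}.

\begin{fact}\label{f:reduce}
Let $Y$ be the span of the normal vectors that define $C_1,\dots,C_m$.
\begin{enumerate}
\item $P_{C_i}=P_{Y^\perp}+P_{C_i\cap Y}P_Y$ for every $i$.
\item If $X$ is finite-dimensional, then for every $i$ and $x$ we have $P_{C_i}x=P_Lx$, where $L$ is the span of one of the finitely many faces of $C_i$.
\end{enumerate}
\end{fact}

By (i), replacing $X$ by $Y$ does not change $N$. We therefore assume from now on that
\begin{empheq}[box=\mybluebox]{equation}
\text{$X$ is a Euclidean space of dimension $d$.}
\end{empheq}
For $I\subseteq\{1,\dots,m\}$, put $C_I:=\bigcap_{i\in I}C_i$, with $C_\varnothing:=X$. An \emph{$I$-trajectory} uses only indices from $I$. An \emph{$I$-sweep} is a finite $I$-trajectory that uses every index in $I$.

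\begin{fact}[Hoffman \cite{Hoffman}]\label{f:Hoffman}
There is $\beta>0$ such that $d_{C_I}\leq\beta\max_{i\in I}d_{C_i}$ for all nonempty $I$.
\end{fact}

If $R=(1-\mu)\Id+\mu P_{C_i}$ with $\mu\in[\lambda,2-\lambda]$, and if $z\in C_i$, then (see \cite[Lemma~2.4]{BB})
\begin{equation}\label{e:fejer}
\norm{Rx-z}^2\leq\norm{x-z}^2-\tfrac{\lambda}{2}\norm{Rx-x}^2
\quad\text{and}\quad
\lambda d_{C_i}(x)\leq\norm{Rx-x}\leq2d_{C_i}(x).
\end{equation}
In particular, norms do not increase along a trajectory. The next two proofs adapt the inductions of \cite{B95,GT}.

\begin{proposition}\label{p:sweep}
There is $q\in\left]0,1\right[$ such that every $I$-sweep from $x$ to $x'$ satisfies $d_{C_I}(x')\leq q\,d_{C_I}(x)$.
\end{proposition}
\begin{proof}
Let $E$ be the sum of the squared step lengths. We show by induction on $|I|$ that $d_{C_I}(x)\leq c_I\sqrt{E}$ for some constant $c_I$. This is trivial for $I=\varnothing$. Otherwise, let $j$ be the index whose first use comes last, say at $x^{(n)}$, and put $J:=I\smallsetminus\{j\}$. The earlier steps form a $J$-sweep, so $d_{C_J}(x)\leq c_J\sqrt E$. By \eqref{e:fejer} with $z=P_{C_J}x$, we have $\norm{x^{(n)}-x}\leq2c_J\sqrt E$. Hence $d_{C_j}(x)\leq(2c_J+1/\lambda)\sqrt E$, and Fact~\ref{f:Hoffman} completes the induction. Finally, \eqref{e:fejer} with $z=P_{C_I}x$ gives $d_{C_I}^2(x')\leq d_{C_I}^2(x)-\lambda E/2$.
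\end{proof}

\begin{theorem}[upper bound]\label{t:upper}
$N(t)=O\big(t^{\min\{m,d\}-\iota}\big)$.
\end{theorem}
\begin{proof}
Let $h(I)$ be the largest $h$ for which there are $I_1\subseteq\dots\subseteq I_h\subseteq I$ with $X\supsetneq C_{I_1}\supsetneq\dots\supsetneq C_{I_h}$. If $h(I)=0$, then $I$-trajectories are constant. We claim that, if $h(I)\geq1$, then an $I$-trajectory in the unit ball has $O(t^{h(I)-\iota})$ long steps.

If $h(I)=1$ and $\lambda=1$, then each $C_i$ with $i\in I$ is $X$ or $C_I$, so at most one step is nonzero. In the other cases, cut off successive shortest pieces whose index sets $J$ satisfy $C_J=C_I$; an unfinished piece may remain. After $k$ finished pieces, all steps have length at most $2q^k$. So only $O(t)$ pieces contain long steps. The unfinished piece, and each finished piece without its last step, has an index set $J$ with $C_J\neq C_I$, and hence $h(J)<h(I)$. The claim follows by induction.

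Clearly $h(I)\leq m$, and $h(I)\leq d$ when the cones are subspaces. By Fact~\ref{f:reduce}(ii), every trajectory of $\cC$ is also a trajectory of a fixed finite collection of subspaces. Apply the claim to both collections.
\end{proof}

The next result excludes exponents in $\left]0,1\right[$. It quantifies an observation in \cite[Section~5]{LTT}: alternating projections between intersecting convex sets stop either at once or never.

\begin{proposition}[gap]\label{p:gap}
Either $N(t)\leq m$ for all $t$, or there is $c>0$ such that $N(t)\geq ct$ for all large $t$.
\end{proposition}
\begin{proof}
If $\lambda<1$, then repeating one relaxed projector with parameter $\lambda$ produces the steps $\lambda(1-\lambda)^nd_{C_i}(x^{(0)})$, and the second alternative holds. So let $\lambda=1$. If $P_{C_j}(C_i)\subseteq C_i$ for all $i,j$, then a trajectory never leaves a cone that it has entered, and $N(t)\leq m$.

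Otherwise, pick $x^{(0)}\in C_i$ of norm $1$ with $P_{C_j}x^{(0)}\notin C_i$, and project alternately onto $C_j$ and $C_i$. The step lengths $s_n$ satisfy $s_0,s_1>0$. For four consecutive iterates $x,y,z,w$, we have $\scal{y-z}{x-z}\leq0$ and $\scal{x-y}{w-y}\leq0$. Therefore
\begin{equation}
\norm{z-y}^2\leq\scal{x-y}{z-y}\leq\scal{x-y}{z-w}\leq\norm{x-y}\,\norm{z-w}.
\end{equation}
Thus $s_{n+1}^2\leq s_ns_{n+2}$, and so $s_n\geq s_0(s_1/s_0)^n$.
\end{proof}

\section{Integer exponents for subspaces}\label{s:subspaces}

Our standing assumption for this section is that
\begin{empheq}[box=\mybluebox]{equation}
\text{each $C_i$ is a linear subspace $L_i$.}
\end{empheq}
Write $P_i:=P_{L_i}$, $L_I:=C_I$, $V_I:=L_I^\perp$, and $E_I:=P_{L_I}$. A subspace is \emph{$I$-invariant} if it is invariant under $P_i$ for every $i\in I$.

Let $\cS_I$ be the closure of the set of all finite products, including $\Id$, of the admissible relaxed projectors with indices in $I$. It is compact, and it is closed under products and adjoints. Its elements commute with $P_U$ whenever $U$ is $I$-invariant. For $J\subseteq I$, Proposition~\ref{p:sweep} shows that the powers of $\prod_{j\in J}P_j$ converge to $E_J$. Thus
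\begin{equation}\label{e:absorb}
E_J\in\cS_I,\qquad\text{and clearly}\qquad(\forall S\in\cS_J)\quad E_JS=E_J.
\end{equation}

\subsection*{Sterile vectors and depth}

We call $(J,G)$ a \emph{pair} if $J\neq\varnothing$, if $G$ is a $J$-invariant subspace of $V_J$, and if $P_G$ commutes with $P_U$ for every $J$-invariant subspace $U$. For instance, $(J,V_J)$ is a pair. Given a pair $(J,G)$ and $I\supseteq J$, call $x\in X$ \emph{sterile} if
\begin{equation}\label{e:sterile}
(\forall S\in\cS_I)\quad E_JSx=0\ \text{ or }\ P_GSx=0,
\end{equation}
and let $\Gamma_I(J,G)$ be the orthogonal complement of the set of sterile vectors.

Here is the idea. A $J$-trajectory can use a component in $G$ to make many long steps, but it exhausts that component. To start again, it needs a reserve in $L_J$. The images of a sterile vector never have both.

\begin{proposition}\label{p:pair}
The set of sterile vectors is invariant under scalar multiplication, under $\cS_I$, and under $P_U$ for every $I$-invariant $U$. Moreover, $(I,\Gamma_I(J,G))$ is a pair, and $\Gamma_J(J,G)=\{0\}$.
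\end{proposition}
\begin{proof}
The first two invariances are clear, and the third holds because $P_U$ commutes with $S$, $E_J$ and $P_G$ in \eqref{e:sterile}. Hence the projector onto $\Gamma_I(J,G)$ commutes with $P_U$ and with $P_i$ for $i\in I$. The vectors in $L_I$ are sterile, so $\Gamma_I(J,G)\subseteq V_I$. If $I=J$, then the vectors in $V_J$ are sterile as well.
\end{proof}

A \emph{chain} of length $r$ is a sequence of pairs $(I_1,G_1),\dots,(I_r,G_r)$, with all $G_j\neq\{0\}$, such that
\begin{equation}
I_j\subsetneq I_{j+1}\quad\text{and}\quad G_{j+1}=\Gamma_{I_{j+1}}(I_j,G_j)\qquad(1\leq j<r).
\end{equation}
It is \emph{rooted} if $(I_1,G_1)=(\{i\},L_i^\perp)$ for some $i$. The \emph{depth} of the collection is the largest length of a rooted chain. It lies in $\{1,\dots,m\}$.

\subsection*{Counting from above and from below}

For a finite trajectory and a pair $(J,G)$, call an interval of consecutive steps an \emph{event} if it is a $J$-sweep whose first point $x$ satisfies $\norm{P_Gx}\geq e^{-t}$. Let $\nu_t(J,G)$ be the largest number of events, no two of which share a step.

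\begin{proposition}\label{p:events}
Let $(J,G)$ be a pair and let $I\supseteq J$. Put $\tau:=1$ if $\lambda=1$ and $|J|=1$, and $\tau:=t$ otherwise. There is $c>0$ such that every finite $I$-trajectory in the unit ball satisfies
\begin{equation}\label{e:events}
\nu_t(J,G)\leq c\,\tau\Big(1+\sum_{J\subsetneq K\subseteq I}\nu_{t+1}\big(K,\Gamma_K(J,G)\big)\Big).
\end{equation}
\end{proposition}
\begin{proof}
We argue by induction on $|I|$. Put $G':=\Gamma_I(J,G)$, and fix a family of disjoint events. Let $n_0$ be the first time at which $\norm{P_{G'}x^{(n)}}<e^{-t-1}$, or the final time if there is none.

Consider first the events that start at or after $n_0$. Fix a basis of $(G')^\perp$ consisting of $p$ sterile vectors. It gives a decomposition
\begin{equation}
x^{(n_0)}=P_{G'}x^{(n_0)}+u_1+\dots+u_p,
\end{equation}
where each $u_l$ is sterile and $\norm{u_l}=O(1)$. Apply the remaining relaxed projectors to each summand. At the start of an event, the current image $u$ of some $u_l$ satisfies $\norm{P_Gu}\geq e^{-t-1}/p$. Sterility forces $u\in V_J$. By Proposition~\ref{p:sweep}, the event then multiplies $\norm{u}$ by at most $q$; if $\lambda=1$ and $|J|=1$, it annihilates $u$. Since norms never increase, each $l$ serves for $O(\tau)$ events. This settles the case $I=J$, in which $n_0=0$.

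Now let $I\neq J$. Cut the steps before $n_0$ into $k$ successive shortest $I$-sweeps and a remainder that is not an $I$-sweep. By the choice of $n_0$, we have $k\leq\nu_{t+1}(I,G')$. Deleting the last step of each sweep leaves $k+1$ disjoint pieces, each with an index set $I'\subsetneq I$. At most $k+1$ events contain a deleted step or straddle $n_0$. A piece contains no event unless $J\subseteq I'$, and then the induction hypothesis applies to it. For each $K$, the values of $\nu_{t+1}(K,\Gamma_K(J,G))$ on the pieces add up to at most its value on the whole trajectory. Summing gives \eqref{e:events}.
\end{proof}

For the converse, we use elements of minimal rank, a standard tool for matrix semigroups (see \cite{RR}).

\begin{proposition}\label{p:renew}
Let $(J,G)$ be a pair, let $I\supseteq J$, and suppose that $G':=\Gamma_I(J,G)\neq\{0\}$. There is $\delta\in\left]0,1\right[$ such that, for every $x\in X$, there exist $S,B\in\cS_I$ and integers $0=n_0<n_1<\cdots$ with
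\begin{equation}
(\forall j\geq0)\quad\norm{P_G(BE_J)^{n_j}Sx}\geq\delta^{j+1}\norm{P_{G'}x}.
\end{equation}
\end{proposition}
\begin{proof}
Write $G'$ as an orthogonal sum of minimal nonzero $I$-invariant subspaces. One of them, say $U$, satisfies $\norm{P_Ux}\geq\norm{P_{G'}x}/\sqrt d$. As $P_U$ commutes with $P_G$ and with $\cS_I$, it suffices to treat $x\in U$.

Choose $A_0\in\cS_I$ such that $A_0(U)$ has the smallest possible positive dimension, and take $v\in A_0(U)\smallsetminus\{0\}$. Since $v\in G'$, it is not sterile. So there is $S_0\in\cS_I$ with $E_JS_0v\neq0$ and $P_GS_0v\neq0$. Put $A:=S_0A_0$ and $Q:=A(U)$. Then $P_G(Q)\neq\{0\}$ and $E_J(Q)\neq\{0\}$. Because $E_JA\in\cS_I$, minimality gives $\dim E_J(Q)=\dim Q$. Hence $E_J$ is injective on $Q$.

Put $B:=AA^*$ and $T:=BE_J$, so that $T(Q)\subseteq Q$. If $w=Au\in Q$ and $Tw=0$, then $A^*E_Jw=0$. It follows that $\norm{E_Jw}^2=\scal{A^*E_Jw}{u}=0$, and so $w=0$. Thus $T$ is invertible on $Q$.

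For $x\in U\smallsetminus\{0\}$, the set $\cS_Ix$ spans $U$, by the minimality of $U$. Hence $x\mapsto\max_{S_1\in\cS_I}\norm{P_GAS_1x}$ is a norm on $U$. We can therefore choose $S=AS_1$ with $\norm{P_GSx}\geq\delta\norm{x}$, where $\delta>0$ is independent of $x$.

Set $f_n:=P_GT^nSx$. By the Cayley-Hamilton theorem for the invertible operator $T|_Q$, the vector $f_n$ is a linear combination of $f_{n+1},\dots,f_{n+\dim Q}$ with fixed coefficients. After decreasing $\delta$, every $n$ thus admits $n'>n$ with $\norm{f_{n'}}\geq\delta\norm{f_n}$.
\end{proof}

\begin{proposition}\label{p:lower}
Let $(I_1,G_1),\dots,(I_r,G_r)$ be a rooted chain. There are $c,s_0>0$ with the following property. If $s\geq s_0$, $\varepsilon>0$, and $\norm{P_{G_r}x}\geq e^s\varepsilon$, then some finite $I_r$-trajectory starting at $x$ has at least $cs^{r-\iota}$ steps longer than $\varepsilon$.
\end{proposition}
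\begin{proof}
For $r=1$, project once if $\lambda=1$, and repeat the relaxed projector with parameter $\lambda$ if $\lambda<1$.

For $r>1$, apply Proposition~\ref{p:renew} with $(J,G):=(I_{r-1},G_{r-1})$ and $I:=I_r$. Among the points $x_n:=(BE_J)^nSx$, we find $\lfloor s/(2\ln(1/\delta))\rfloor$ with $\norm{P_Gx_n}\geq e^{s/2}\varepsilon$. At each of these, insert the $J$-trajectory given by the induction hypothesis. By \eqref{e:absorb}, the operator $BE_J$ maps its endpoint to $x_{n+1}$, so the insertions do not affect each other. Together they have at least $cs^{r-\iota}$ steps longer than $\varepsilon$. Finally, approximate $S$ and $BE_J$ by finite products of relaxed projectors. Our finitely many strict inequalities persist by continuity.
\end{proof}

\begin{theorem}[subspaces]\label{t:subspaces}
A collection of subspaces of depth $r$ has exponent $r-\iota$.
\end{theorem}
\begin{proof}
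Proposition~\ref{p:lower} gives the lower bound. Let $\ell(J,G)$ be the largest length of a chain starting at $(J,G)$, with $\ell(J,\{0\}):=0$. Induction on $\ell(J,G)$, using Proposition~\ref{p:events} with $I=\{1,\dots,m\}$, gives $\nu_t(J,G)=O(t^{\ell(J,G)})$. One more application gives $\nu_t(\{i\},L_i^\perp)=O(t^{r-\iota})$, because $\tau=t^{1-\iota}$ for singletons. By \eqref{e:fejer}, there are at most $\nu_{t+1}(\{i\},L_i^\perp)$ long steps with index $i$.
\end{proof}

\subsection*{Computing the exponent}

Let $[Y]_I$ denote the smallest $I$-invariant subspace containing $Y$.

\begin{corollary}\label{c:compute}
If $\lambda<1$, then
\begin{equation}\label{e:formula}
\Gamma_I(J,G)=[G]_I\cap[L_J]_I,
\end{equation}
so the exponent is the same for all $\lambda<1$. Both this exponent and the one for $\lambda=1$ are computable when the subspaces have rational bases.
\end{corollary}
\begin{proof}
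By continuity, it suffices to test \eqref{e:sterile} on finite products. Let $\lambda<1$, and suppose that $E_JS_1x\neq0$ and $P_GS_2x\neq0$ for finite products $S_1,S_2$. Let $S$ be the product along the concatenation of their index sequences, with variable relaxation parameters. Setting one group of parameters to $0$, we see that $\norm{E_JSx}^2$ and $\norm{P_GSx}^2$ are nonzero polynomials. Their product cannot vanish on a cube with nonempty interior, so $x$ is not sterile. The sterile vectors therefore form the set $[L_J]_I^\perp\cup[G]_I^\perp$. This proves \eqref{e:formula}, which can be evaluated by linear algebra.

If $\lambda=1$, then $x$ is sterile exactly when $x\otimes x$ lies in the largest subspace of $\ker(E_J\otimes P_G)$ that is invariant under $P_i\otimes P_i$ for all $i\in I$. This subspace is found by linear algebra. Quantifier elimination \cite{Tarski} then yields a basis of $\Gamma_I(J,G)$ with real algebraic entries from such a basis of $G$.
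\end{proof}

\begin{example}[Kaczmarz method]\label{ex:hyper}
Let $L_i=\{a_i\}^\perp$ with $\norm{a_i}=1$, and join $i$ and $j$ by an edge when $\scal{a_i}{a_j}\neq0$. Let $K$ be a connected component of this graph for which $\varrho:=\dim V_K$ is largest. Then the exponent is $\varrho-\iota$, and there is a rooted chain of length $\varrho$ with $G_\varrho=V_K$.
\end{example}
\begin{proof}
Different components span orthogonal spaces, in which a trajectory evolves independently. Theorem~\ref{t:upper} in each of these spaces gives the upper bound.

We construct the chain, starting from any singleton in $K$. Let $J\subseteq K$ be connected with $V_J\neq V_K$. As $K$ is connected, some $i\in K$ has $a_i\notin V_J\cup L_J$. Then $I:=J\cup\{i\}$ is connected and $\dim V_I=\dim V_J+1$. It remains to show that $\Gamma_I(J,V_J)=V_I$.

Let the unit vector $f$ span $V_I\cap L_J$. Since $0<|\scal{f}{a_i}|<1$, the vector $P_if=f-\scal{f}{a_i}a_i$ has nonzero components in both $L_J$ and $V_J$. So $f$ is not sterile. Suppose that some sterile vector lies outside $L_I$. By Proposition~\ref{p:pair}, there is then a sterile $x\in V_I\smallsetminus\{0\}$. The span of $\cS_Ix$ contains some $a_j$ with $j\in I$, and so it equals $V_I$ by connectedness. Hence, for some $S\in\cS_I$, the sterile vector $E_JSx$ is a nonzero multiple of $f$. This is a contradiction.
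\end{proof}

\begin{remark}
Theorem~\ref{t:upper} is sharp for all $m$ and $d$. Take $\varrho=\min\{m,d\}$ independent normals in $\RR^\varrho$ with a connected graph. If $m>d$, repeat a hyperplane. If $m<d$, replace $L_i$ by $L_i\times\{0\}\subseteq\RR^d$.
\end{remark}

\section{Stack machines and piecewise linear recurrences}\label{s:machines}

A \emph{stack machine} has an alphabet $\{1,\dots,a\}$ and finitely many stacks. A \emph{configuration} places an infinite word on each stack. For some tuples of top letters, the machine has an \emph{instruction}; for the others it halts. On each stack, an instruction does one of four things: it leaves the stack alone, pops a letter, pushes a prescribed letter, or overwrites the stack with a prescribed infinite word. A finite control can be kept on one stack, and two stacks make a tape. Hence stack machines run multitape Turing machines with constant slowdown.

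We declare a nonempty set of instructions to be \emph{marked}. Let $g(n)$ be the largest number of marked instructions among the first $n$ instructions executed, where \emph{every} configuration is allowed as a start. The function $g$ is nondecreasing and subadditive, and $g(1)=1$. Consequently,
\begin{equation}\label{e:g}
g(\lfloor cn\rfloor)\asymp g(n)\quad\text{for every $c>0$.}
\end{equation}

Coding stacks by points of a Cantor set, and infinite words by real coefficients, is a known technique \cite{KCG,SS}. The need to control starting points that are not codes also arises in \cite{BBKT}. We prove the version that we need.

\begin{proposition}\label{p:network}
For every stack machine, there are $W\in\RR^{p\times p}$ with $\sum_{i,j}|W_{ij}|\leq1$, an integer $D\geq1$, and $\delta\in\left]0,1\right[$ such that $F(z):=(Wz)_+$ has the following properties for all $n\geq1$.
\begin{enumerate}
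\item For every $z\in\RP^p$, at most $D(1+g(n))$ integers $l\in[0,n]$ satisfy $F^l(z)_1>0$.
\item For some $z\in\RP^p$ with $\norm z\leq1$, at least $g(n)$ integers $l\in[0,Dn]$ satisfy $F^l(z)_1\geq\delta^{l+1}$.
\end{enumerate}
If all prescribed words are constant, then $W$ is rational and computable from the machine.
\end{proposition}
\begin{proof}
For each letter $s$, put $\varphi_s(\xi):=(2s-1+\xi)/(2a+1)$. The intervals $\varphi_s([0,1])$ are pairwise disjoint. The \emph{code} of a word $\omega$ is $\lim_n\varphi_{\omega_1}\circ\dots\circ\varphi_{\omega_n}(0)$. It lies in $\varphi_{\omega_1}([0,1])$, at distance at least $(2a+1)^{-2}$ from both endpoints. In terms of codes, the $i$th instruction is an affine map $A_i$ from a closed box $B_i$ into the unit cube. On each coordinate it acts by the identity, by some $\varphi_s^{-1}$ or $\varphi_s$, or by a constant. The boxes are pairwise disjoint.

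Every $\xi\in[0,1]$ can be \emph{decoded}. If $\xi\in\varphi_s([0,1])$, its word is $s$ followed by the word of $\varphi_s^{-1}(\xi)$. If there is no such $s$, its word is $111\dots$. For every $x\in B_i$, whether it is a code or not, the $i$th instruction turns the decoding of $x$ into the decoding of $A_ix$.

Write $B_i=\prod_j[\alpha_{ij},\beta_{ij}]$. Let $\widehat A_i$ be the linear map with $\widehat A_i(1,x)=(1,A_ix)$, and set
\begin{equation}
\chi_i(u,x):=2(2a+1)^2\Big(\min_j\min\{x_j-\alpha_{ij}u,\ \beta_{ij}u-x_j\}\Big)_+,\qquad\psi_i:=(\chi_i-u)_+.
\end{equation}
On the nonnegative orthant, define $\Phi(o,\pi,u,x):=(o',\pi',u',x')$ by
\begin{equation}
\begin{gathered}
o':=\min\Big\{\pi,\sum_{i\text{ marked}}\psi_i\Big\},\qquad
\pi':=\min\Big\{\pi,\sum_i\psi_i\Big\},\\
(u',x'):=\sum_i\min\big\{\widehat A_i(u,x)_+,\ \chi_i\one\big\},
\end{gathered}
\end{equation}
where the last minimum is coordinatewise. If $\psi_i>0$, then $u>0$, $x/u\in B_i$, and all other $\chi_{i'}$ vanish. The entries of $\widehat A_i(u,x)$ then lie in $[0,u]$, so $(u',x')=\widehat A_i(u,x)$.

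Suppose that $o>0$ at time $j+1$ along an orbit of $\Phi$. Then $\pi>0$ at time $j$, so some $\psi_i$ is positive at each of the times $0,\dots,j$. Thus, up to time $j$, the decodings of $x/u$ form a run of the machine, and the instruction at time $j$ is marked. Hence $o>0$ for at most $1+g(n)$ of the times $0,\dots,n$. Conversely, suppose that the orbit starts with $\pi=u=1$ and with a code $x$. Then $\psi_i\geq1$ whenever the $i$th instruction is due, and $o=1$ after each marked instruction.

Since $\min\{\xi,\eta\}=\xi-(\xi-\eta)_+$ and $\xi=\xi_+-(-\xi)_+$, the map $\Phi$ is a composition of some number $D$ of maps $z\mapsto(M_jz)_+$. Let $W$ be the block-cyclic matrix with blocks $M_j$, whose first coordinate is the variable $o$ of the input block. Along each residue class of times modulo $D$, the input block of an orbit of $F$ runs through an orbit of $\Phi$. This proves (i). Rescaling $W$ and the starting vector preserves (i), and it gives the bound on $W$ together with (ii). Constant words have rational codes, which proves the last assertion.
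\end{proof}

\section{Real exponents for polyhedral cones}\label{s:cones}

For the rest of the paper, we consider unrelaxed projections:
\begin{empheq}[box=\mybluebox]{equation}
\lambda=1.
\end{empheq}

\subsection*{Construction of the cones}

Fix a stack machine, take $W$ and $F$ from Proposition~\ref{p:network}, and let $k\geq1$ be an integer. In $Y:=\RR^{k+1}$, let $H_1,\dots,H_{k+1}$ be the hyperplanes with normals $e_1,\ e_1+e_2,\dots,\ e_k+e_{k+1}$, and put $b:=e_2\in H_1$. These hyperplanes meet only at $0$, and they have exponent $k$ by Example~\ref{ex:hyper}.

Consider the spaces
\begin{equation}
Z_0:=\RR^p\times\RR\times Y,\qquad Z_1:=\RR^p\times\RR,\qquad Z_2:=\RR^p\times\RR\times\RR,
\end{equation}
indexed modulo $3$. We define linear maps $T_j\colon Z_j\to Z_{j+1}$ and record their adjoints:
\begin{equation}\label{e:T}
\begin{aligned}
T_0(z,y,v)&:=(Wz+3y\one,\,4y),& T_0^*(z,y)&=(W^*z,\,3\scal{\one}{z}+4y,\,0),\\
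T_1(z,y)&:=(z+3y\one,\,4y,\,z_1-y),& T_1^*(z,y,\sigma)&=(z+\sigma e_1,\,3\scal{\one}{z}+4y-\sigma),\\
T_2(z,y,\sigma)&:=(z+3y\one,\,4y,\,\sigma b),& T_2^*(z,y,v)&=(z,\,3\scal{\one}{z}+4y,\,\scal{b}{v}).
\end{aligned}
\end{equation}
Choose a rational $\theta\in\left]0,1/3\right]$ with $\theta\norm{T_j}\leq1/3$ for all $j$. Let $X:=Z_0\times Z_1\times Z_2$ carry the positive definite quadratic form
\begin{equation}\label{e:form}
\norm{(\xi_0,\xi_1,\xi_2)}^2:=\sum_j\norm{\xi_j}^2+2\theta\sum_j\scal{T_j\xi_j}{\xi_{j+1}}.
\end{equation}
Each $Z_j$ is then a subspace of $X$ with its original inner product, and
\begin{equation}\label{e:proj}
(\forall\xi\in Z_j)\quad P_{Z_{j+1}}\xi=\theta T_j\xi\quad\text{and}\quad P_{Z_{j-1}}\xi=\theta T_{j-1}^*\xi.
\end{equation}
Our collection consists of the $k+3$ cones
\begin{equation}\label{e:cones}
\RP^{p+1}\times H_i\subseteq Z_0\quad(1\leq i\leq k+1),\qquad\RP^{p+1}\subseteq Z_1,\qquad\RP^{p+2}\subseteq Z_2.
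\end{equation}
To project onto one of them, project onto the corresponding $Z_j$, take the positive parts of $z$, $y$ and $\sigma$, and apply $P_{H_i}$ to $v$.

After a projection onto a cone in $Z_j$, we say that the trajectory is at \emph{station} $j$. A move to station $j+1$ is \emph{forward}, and a move to station $j-1$ is \emph{backward}. Both multiply the norm by at most $1/3$. A move from station $0$ to itself is \emph{inner}; it only replaces $v$ by $P_{H_i}v$. The remaining moves change nothing, and we discard them.

The \emph{charge} of an iterate is $\norm v$ at station $0$, zero at station $1$, and $\sigma$ at station $2$. An iterate is \emph{normal} if its charge is at most $\max\{\norm z_\infty,y\}$. It is \emph{dead} if both its charge and $\norm z_\infty$ are at most $y$. Dead iterates are normal.

Informally, $z$ runs the machine, the marked instructions supply charge for inner moves, and $y$ detects backward moves.

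\begin{proposition}\label{p:ratchet}
The following hold.
\begin{enumerate}
\item Iterates at station $1$ are normal, and forward and inner moves preserve normality.
\item A backward move takes a normal iterate to a dead one.
\item Every move takes a dead iterate to a dead one.
\item Suppose that a trajectory starts at $(z,y)$ at station $1$ and makes only forward and inner moves. If its $l$th return $(z',y')$ to station $1$, where $l\geq0$, satisfies $z'_1>y'$, then $F^l(z)_1>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use \eqref{e:T} and \eqref{e:proj}. Note that $W$ and $W^*$ are nonexpansive for $\norm\cdot_\infty$. Put $\mu:=\max\{\norm z_\infty,y\}$.

(i): A forward move from a normal iterate at station $1$ or $2$ produces a charge of at most $\theta\mu$, while the new value of $\mu$ is at least $\theta\mu$. Inner moves do not increase the charge and do not change $\mu$.

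(ii): We have $3\scal\one z+4y\geq3\mu$, and the charge is at most $\mu$. So the new $y$ is at least $2\theta\mu$. The new $\norm z_\infty$ is at most $2\theta\mu$, and the new charge is at most $\theta\mu$.

(iii): Backward moves are covered by (ii), and inner moves are harmless. After a forward move, the new $y$ equals $4\theta y$, the new $\norm z_\infty$ is at most $\theta(y+3y)$, and the new charge is at most $\theta y$.

(iv): Apply the same projections to $(z,0)$. Along this second trajectory, the $y$-coordinate stays $0$, and the $z$-part $\bar z$ equals $\theta^{3l}F^l(z)$ at the $l$th return. Initially, the two $z$-parts differ in $\norm\cdot_\infty$ by at most the $y$-coordinate of the first trajectory. A forward move preserves this property, because the new difference is at most $\theta(y+3y)$. Hence $0<z_1'-y'\leq\bar z_1$.
\end{proof}

\begin{theorem}[realization]\label{t:realize}
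The $k+3$ cones in \eqref{e:cones} satisfy $N(t)\asymp t^k\,g(\lceil t\rceil)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Take any trajectory in the unit ball. A step from $x$ has length at most $\norm x$. Hence no step is long after $\lceil t\rceil$ changes of station, and we stop the trajectory there. It has $O(t)$ steps that are not inner, so it remains to count the long inner moves.

An \emph{excursion} is a maximal stretch of iterates at stations $0$ and $2$. Within an excursion, inner moves do not increase the charge, and a change of station multiplies it by at most $\theta$. So an excursion has no nonzero inner move unless it is \emph{charged}, i.e., unless its first iterate has positive charge.

Each excursion contains $O(t^k)$ long inner moves. To see this, cut each stay at station $0$ into successive shortest pieces that use all of $H_1,\dots,H_{k+1}$, and a remainder that omits a hyperplane. By Proposition~\ref{p:sweep} for these hyperplanes, each finished piece multiplies the charge by at most $q$. Each remainder, except possibly the last, is followed by a change of station. An inner move is no longer than the charge, so only $O(t)$ pieces and remainders contain long moves. Apart from at most one step, each of them uses at most $k$ hyperplanes. By Theorem~\ref{t:upper}, it has $O(t^{k-1})$ long moves.

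We now count the charged excursions. At most one precedes the first visit $(z,y)$ to station $1$. Any other begins with a forward move from a point $(z',y')$ at station $1$ with $z_1'>y'$, because a backward move from station $1$ gives $v=0$. Such a point is not dead. By Proposition~\ref{p:ratchet}(i)--(iii), there has been no backward move since the first visit. By Proposition~\ref{p:ratchet}(iv), the point is the $l$th return for some $l\leq\lceil t\rceil$ with $F^l(z)_1>0$. Proposition~\ref{p:network}(i) shows that there are $O(g(\lceil t\rceil))$ such $l$.

\emph{Lower bound.} Let $n:=\lfloor ct\rfloor$, take $z$ from Proposition~\ref{p:network}(ii), and start at $(z,0)\in Z_1$. Move forward, always entering station $0$ through $\RP^{p+1}\times H_1$. The arrival at station $0$ after the $l$th return to station $1$ has
\begin{equation}
v=\theta^{3l+2}F^l(z)_1\,b.
\end{equation}
If $c>0$ is small enough and $t$ is large, then $\norm v\geq e^{-t/2}$ for at least $g(n)$ values of $l\leq Dn$. At each of these, Example~\ref{ex:hyper} and Proposition~\ref{p:lower} let us insert at least $c't^k$ long inner moves, where $c'>0$ is fixed. The insertions do not affect the later returns, since $T_0$ ignores $v$. Now use \eqref{e:g}.
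\end{proof}

\subsection*{The set of exponents}

\begin{proposition}\label{p:timer}
Let $(\omega_j)_{j\geq1}$ be a bounded sequence of nonnegative integers whose partial sums $\Omega_\ell:=\omega_1+\dots+\omega_\ell$ satisfy $\liminf_\ell\Omega_\ell/\ell>0$. Then some stack machine has
\begin{equation}
g\big(2^{\ell+\Omega_\ell}\big)\asymp2^\ell\quad\text{as $\ell\to\infty$.}
\end{equation}
\end{proposition}
\begin{proof}
One stack serves as a counter. Suppose that its maximal initial block of binary digits has length $\ell$. With the least significant digit on top and an implicit leading $1$, this block represents an integer $K\in\left[2^\ell,2^{\ell+1}\right[$.

The machine works in rounds. A round begins with a marked instruction, which resets the control, overwrites one stack with $\omega$, and overwrites all work stacks with blanks. No other instructions are marked. The machine then scans and restores the counter, pushing $\omega_j$ zeros onto a work stack for its $j$th digit. It runs these $\Omega_\ell$ digits through all binary values, and finally it increases $K$ by $1$. A binary increment has constant amortized cost, so the round takes time comparable to $\ell+2^{\Omega_\ell}\asymp2^{\Omega_\ell}$.

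Whatever the starting configuration, this description is valid from the first marked instruction on. The only exception is an infinite block of digits, in which case the round never ends. Among any $2^\ell$ consecutive completed rounds, at least half have $K\geq2^{\ell-1}$. These rounds therefore take time at least $c\,2^{\ell+\Omega_\ell}$ for a fixed $c>0$. Starting from $K=1$, the first $2^\ell$ rounds take time $O(2^{\ell+\Omega_\ell})$. The conclusion follows from \eqref{e:g}.
\end{proof}

\begin{theorem}[main result]\label{t:main}
For unrelaxed projections, a real number $\kappa$ is the exponent of a finite collection of polyhedral cones if and only if
\begin{equation}
\kappa\in\{0\}\cup\left[1,+\infty\right[.
\end{equation}
It is the exponent of a collection of subspaces of finite codimension if and only if it is a nonnegative integer. Every noninteger $\kappa>1$ is attained by $\lfloor\kappa\rfloor+3$ cones.
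\end{theorem}
\begin{proof}
Both conditions are necessary, by Proposition~\ref{p:gap} and Theorem~\ref{t:subspaces}. Example~\ref{ex:hyper} supplies all nonnegative integers. Now let $\kappa=k+\alpha$, where $k\geq1$ is an integer and $\alpha\in\left]0,1\right[$. Apply Proposition~\ref{p:timer} with $\Omega_\ell:=\lfloor(1/\alpha-1)\ell\rfloor$. Since $g$ is nondecreasing, we obtain $g(n)\asymp n^\alpha$. Theorem~\ref{t:realize} gives $N(t)\asymp t^{k+\alpha}$.
\end{proof}

\section{Limiting examples and the impossibility of computing the exponent}\label{s:limits}

For subspaces, the exponent exists and is computable (Theorem~\ref{t:subspaces} and Corollary~\ref{c:compute}). Both statements fail for four cones.

\begin{example}[four cones without an exponent]\label{ex:none}
Choose $\omega_j\in\{1,2\}$, in constant blocks of rapidly growing length, so that both $1$ and $2$ are cluster points of $\Omega_\ell/\ell$. Proposition~\ref{p:timer} and Theorem~\ref{t:realize}, with $k=1$, give four polyhedral cones for which both $3/2$ and $4/3$ are cluster points of $\ln N(t)/\ln t$ as $t\to+\infty$.
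\end{example}

\begin{theorem}[undecidability]\label{t:undecidable}
Suppose that we are given four polyhedral cones in a standard space $\RR^n$, described by rational inequalities, whose exponent is known to be $1$ or $3/2$. No algorithm decides which of the two values it is.
\end{theorem}
\begin{proof}
Given a Turing machine, modify the rounds in the proof of Proposition~\ref{p:timer} as follows. After the marked instruction, simulate $K$ steps of the Turing machine on a blank tape. Halt if it has halted, and otherwise increase $K$. A completed round takes time comparable to $K$, and only constant words are prescribed.

If the Turing machine never halts, then $j$ consecutive rounds take time at least $cj^2$ for a fixed $c>0$, and they take time $O(j^2)$ from $K=1$. So $g(n)\asymp\sqrt n$. If it halts after $K_0$ steps, then no round with $K\geq K_0$ is completed, so $g$ is bounded. By Theorem~\ref{t:realize} with $k=1$, the exponent is $3/2$ in the first case and $1$ in the second.

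The cones \eqref{e:cones} and the form \eqref{e:form} are rational and computable from the machine. Diagonalize the form over $\mathbb Q$, and write each diagonal entry as a sum of four rational squares. This gives a rational isometric embedding of $X$ into some standard $\RR^n$. The first projection maps $\RR^n$ into the image of $X$, so the embedding changes $N(t)$ by at most $1$. An algorithm for the exponent would therefore solve the halting problem.
\end{proof}

\begin{remark}
Two questions remain open. First, a noninteger exponent $\kappa$ requires at least $\lfloor\kappa\rfloor+2$ cones by Theorem~\ref{t:upper}, and our construction uses one more. We do not know whether three cones can have exponent $3/2$. Second, Sections~\ref{s:general} and~\ref{s:subspaces} hold for every $\lambda$, whereas Proposition~\ref{p:ratchet} needs each step to land in its cone. We do not know whether noninteger exponents occur when $\lambda<1$.
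\end{remark}

\end{document}
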